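# Which Mixed Integer Surrogate Likelihoods Are Consistent? A One-Week Threshold for Learning Recording Habits in Weight Loss Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized weight loss interventions must learn how each participant forms a habit of recording calories. To keep this estimation problem a mixed integer linear program, Li et al. (2023) replace the Bernoulli log-likelihood with a piecewise linear surrogate. We ask which such surrogates are consistent. The answer depends on the weekly decay rate $\gamma$ of the habit. A consistent piecewise linear surrogate exists if and only if $\gamma\ge 1/2$, that is, if the habit has a half-life of at least one week. Every consistent one is a step function, and we classify the monotone ones completely. In particular, absolute error and all fixed linear interpolations of the log-likelihood are inconsistent. The main tool is a rigidity theorem that derives the first-order condition of a proper scoring rule from consistency on an arbitrarily small open set of parameters. For $\gamma<1/2$, the best asymptotic error with $m$ breakpoints is $m^{-1/(1-s)}$ up to a logarithmic factor, where $s=\log 2/\log(1/\gamma)$. For $\gamma\ge1/2$, no fixed piecewise linear surrogate improves on the cube-root exponent. A randomized linear program attains the square-root rate for every $\gamma$.

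## 1. Introduction

Dietary self-monitoring is a central part of behavioral weight loss treatment, and participants differ widely in how well they sustain it. An interventionist who wants to personalize incentives must learn each participant's recording behavior from one binary observation per week.

Li et al. (2023) estimate this behavior, together with weight and motivation, in a mixed integer linear program (MILP). The Bernoulli log-likelihood does not fit in such a program, so they substitute the absolute error between the outcome and its probability. They also mention piecewise linear approximation of the logarithm as an alternative. This raises a question about the whole class: *is any loss that a MILP can express consistent for the recording model?*

For independent outcomes with a constant probability the answer is no, because a piecewise linear objective always has a minimizer at a breakpoint or an endpoint. In the recording model, however, the probability moves with the participant's own history. We show that this movement makes consistent estimation possible exactly when the habit fades slowly enough, and then only with discontinuous losses.

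### 1.1. Clinical setting: calorie recording in Log2Lose

In the Log2Lose trial, as described by Li et al. (2023), each participant either meets or misses a weekly recording goal. In their model, recording affects weight only through the recording payment. In the two arms without that payment, the estimation problem separates into a weight block and a recording block. We study the recording block. All references are to the arXiv version of their paper.

### 1.2. Related literature

Our analysis draws on three streams of work.

#### 1.2.1. Estimation of behavioral models

Aswani et al. (2019) and Mintz et al. (2017) estimate participant models by mixed integer programming with exact likelihoods. Li et al. (2023) argue that consistency extends to a surrogate lying between two constant multiples of the negative log-likelihood. Section 3.1 shows that this comparison is insufficient. More recently, Pulick et al. (2026) obtain finite-time guarantees for endogenous adherence using an observed engagement state and smooth losses. They do not address MILP surrogates.

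#### 1.2.2. Consistent losses

Savage (1971) and Schervish (1989) characterize proper losses, which are mixtures of threshold losses. Finocchiaro et al. (2019) show that convex polyhedral losses embed discrete prediction problems.

The closest result to our rigidity theorem is due to Dimitriadis et al. (2022), who show that a loss consistent for a regression model must be consistent for the underlying functional. They require the class of data distributions to be closed under conditioning on covariate events. That condition fails here, where two parameters determine the whole covariate distribution. Example 1 shows that the condition cannot simply be dropped.

Estimation with threshold losses is the maximum score method of Manski (1975), and our sufficiency argument follows his identification idea. Komarova (2013) studies its loss of identification with discrete regressors. Kim and Pollard (1990) and Seo and Otsu (2018) derive cube-root rates under smooth covariate densities, and Liu et al. (2026) give conditions for recovering a square-root rate. Our bounds cover all piecewise linear losses and assume no density.

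#### 1.2.3. Linear learning models

The recording dynamics are a Bush–Mosteller learning model (Karlin 1953). Their stationary laws are place-dependent Bernoulli convolutions, which can be singular or absolutely continuous (Bárány et al. 2022). Our proofs do not need to decide which case holds.

### 1.3. Contributions

1. For $\gamma\ge1/2$, we prove that consistency on any open parameter set forces a piecewise analytic loss to satisfy the first-order condition for properness (Theorem 1).
2. We show that consistent MILP surrogates exist exactly when $\gamma\ge1/2$, and we classify the monotone ones (Theorem 2).
3. We find the optimal error exponent for $\gamma<1/2$ and the optimal convergence exponent at $\gamma=1/2$. We also prove a cube-root barrier for all $\gamma\ge1/2$ (Theorems 3 and 4).

## 2. Participant recording model

### 2.1. Between-week dynamics

Let $g_t\in\{0,1\}$ indicate success in week $t$. Given the past, $g_t$ is Bernoulli with mean $p_t$, where
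$$p_{t+1}=\gamma(p_t-p_b)+p_b+kg_t. \tag{1}$$
The rate $\gamma\in(0,1)$ is known, which keeps (1) linear. The baseline $p_b$ and the reinforcement $k>0$ are unknown. We assume that the participant enters at baseline, so $p_0=p_b$.

Put $l=p_b$, $u=p_b+k/(1-\gamma)$, $\kappa=u-l$ and $\theta=(l,u)$. Then
$$p_t=p_\theta(z_t):=l+\kappa z_t,\qquad z_0=0,\qquad z_{t+1}=S_{g_t}(z_t),\qquad S_g(z)=\gamma z+(1-\gamma)g .$$
The *habit stock* $z_t\in[0,1]$ can be computed from the data. The probability $p_\theta$ equals $\tau$ at the stock
$$x_\tau(\theta)=(\tau-l)/\kappa .$$

Let $\Delta=\{0<l<u<1\}$. We estimate over a compact convex set $\Theta\subset\Delta$ with nonempty interior, and use the maximum norm. Let $\mathcal J$ be the union of the intervals $(l,u)$ over the interior of $\Theta$. It is an open interval.

### 2.2. Surrogate estimation

**Definition 1.** A *surrogate* is a pair $\phi=(\phi_0,\phi_1)$ of functions on $(0,1)$ with finitely many breakpoints. On each piece, $\phi_g$ agrees with a function that is real analytic on $(0,1)$. At a breakpoint it takes the smaller one-sided limit. The surrogate is *piecewise linear* if all pieces are affine. It is *monotone* if $\phi_0$ is nondecreasing and $\phi_1$ is nonincreasing.

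Jumps are allowed. On a compact range, and up to values at isolated points, the piecewise linear surrogates are exactly the losses expressible with finitely many linear constraints and binary variables (Vielma et al. 2010).

The estimator minimizes
$$L_T(\theta')=\sum_{t<T}\phi_{g_t}\big(p_{\theta'}(z_t)\big)$$
over $\Theta$. Let $e_T$ be the largest distance from a minimizer to the true parameter $\theta$.

**Definition 2.** The surrogate is *consistent at $\theta$* if $e_T\to0$ in probability under $\theta$. It is *consistent on $\Theta$* if this holds at every interior point.

### 2.3. Long-run behavior

Write $\pi_1=p_\theta$ and $\pi_0=1-p_\theta$. The transition operator of the stock is $P_\theta f=\sum_g\pi_g\cdot(f\circ S_g)$. Let $V(f)$ denote total variation on $[0,1]$.

For a binary word $w$, let $S_w$ be the corresponding composition of $S_0$ and $S_1$, and set
$$K=\bigcap_n\bigcup_{|w|=n}S_w[0,1].$$
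The stock always lies in $K$. This set is $[0,1]$ if $\gamma\ge1/2$, and is a Cantor set of measure zero otherwise.

Call a function $G(\theta,x)$ *regular* if it extends continuously to $\Omega\times[0,1]$, holomorphically in $\theta$, for some complex neighborhood $\Omega$ of $\Delta$.

**Proposition 1.** *For $\theta\in\Delta$ the stock has a unique stationary law $\nu_\theta$, with the following properties.*

*(a) There are $C$ and $\rho<1$ such that $\sup|P_\theta^nf-\nu_\theta f|+V(P_\theta^nf)\le C\rho^nV(f)$ for all $f$ of bounded variation.*

*(b) The law $\nu_\theta$ has no atoms, and $\nu_\theta(S_wA)\ge\min(l,1-u)^{|w|}\nu_\theta(A)$ for Borel sets $A$.*

*(c) The function $F(\theta,x)=\nu_\theta((x,1])$ is regular.*

*(d) If $l<1-\gamma$, then $\nu_\theta([x-h,x+h])/h$ is unbounded as $h\downarrow0$ at every point $x=S_w(0)$. If $u>\gamma$, the same holds at every point $x=S_w(1)$.*

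The proofs of this and all later results are in the appendix. Define the risk
$$R(\theta';\theta)=\int\big[(1-p_\theta)\,\phi_0(p_{\theta'})+p_\theta\,\phi_1(p_{\theta'})\big]\,d\nu_\theta .$$

**Proposition 2.** *The risk is jointly continuous, and $L_T/T\to R(\cdot\,;\theta)$ uniformly on $\Theta$ almost surely. Hence, almost surely, every limit point of minimizers of $L_T$ minimizes $R(\cdot\,;\theta)$.*

Consistency at $\theta$ therefore requires that $\theta$ minimize its own risk, and it holds when $\theta$ is the only minimizer.

## 3. Consistency of surrogate estimation

### 3.1. The absolute error surrogate

Since $|g-p|=g+(1-2g)p$, the absolute error objective is affine in $\theta'$. At every sample size it has a minimizer at an extreme point of $\Theta$.

Its risk has gradient $\int(1-2p_\theta(z))\,(1-z,z)\,d\nu_\theta$. If this vanished, so would $\int(1-2p_\theta)^2d\nu_\theta$, contradicting Proposition 1(b). All limit points of the estimator thus lie on the boundary of $\Theta$.

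The exact likelihood is consistent, by Proposition 2 and Gibbs' inequality. So the two-sided comparison in Proposition 5 of Li et al. (2023) does not transfer consistency to the surrogate.

### 3.2. A rigidity theorem

Call $\phi$ *balanced* on an interval if
$$(1-q)\,d\phi_0(q)+q\,d\phi_1(q)=0$$
there. This means that $(1-q)\phi_0'+q\phi_1'=0$ on each piece, and that the jumps at each breakpoint satisfy the same relation. It is the first-order condition for a proper loss.

**Theorem 1.** *Let $\gamma\ge1/2$, let $\phi$ be a surrogate, and let $U\subset\Delta$ be open. Suppose that $R(\theta;\theta)\le R(\theta';\theta)$ for all $\theta,\theta'\in U$. Then $\phi$ is balanced on $(l,u)$ for every $(l,u)\in U$.*

We sketch the argument here. The hypothesis says only that the imbalance averages to zero under $\nu_\theta$, so different breakpoints might cancel one another. However, each breakpoint contributes a term that is smooth along its own family of lines in parameter space. These families are transverse, so cancellation forces each term to be smooth. Analytic continuation then carries this smoothness out of $U$, to parameters where Proposition 1(d) rules it out unless the term vanishes.

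The conclusion depends on the feedback in (1).

**Example 1.** Let $\gamma=1/2$, but drive the stock with independent fair coins, so that its stationary law is uniform. Set $a(q)=0.3$ on $(0.2,0.5)$ and $a(q)=0.7$ on $(0.5,0.8)$. Let $\phi_g$ be continuous, with slope $a(q)-g$ on these intervals and slope zero elsewhere. This surrogate is monotone and piecewise linear, but not balanced.

The function $a(q)-q$ is orthogonal to affine functions on $(0.2,0.8)$. For parameters with $l<0.2$ and $u>0.8$, put $\delta_q=x_q(\theta)-x_q(\theta')$, which is affine in $q$. The excess risk is
$$\int_{0.2}^{0.8}\Big[(a(q)-q)\delta_q+\frac\kappa2\delta_q^2\Big]dq=\frac\kappa2\int_{0.2}^{0.8}\delta_q^2\,dq .$$
It is positive whenever $\theta'\ne\theta$, so the analogue of Theorem 1 is false.

### 3.3. Classification of MILP surrogates

A *threshold surrogate* has, away from its breakpoints, the form
$$\phi_g(q)=c_g+\sum_iw_i(\tau_i-g)\mathbf 1\{q>\tau_i\},\qquad w_i\ne0. \tag{2}$$
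It needs one binary variable per threshold per week.

**Theorem 2.** *A monotone piecewise linear surrogate is consistent on $\Theta$ if and only if all of the following hold:*

1. *$\gamma\ge1/2$;*
2. *on $\mathcal J$ it has the form (2) with positive weights;*
3. *for each interior point $(l,u)$ of $\Theta$, the interval $(l,u)$ contains at least two thresholds.*

*Without monotonicity the conditions remain necessary, except that weights may have either sign. In particular, a consistent piecewise linear surrogate exists if and only if $\gamma\ge1/2$.*

When $\gamma<1/2$, the breakpoints typically fall in gaps of the Cantor set, where the data never meet them. When $\gamma\ge1/2$, each threshold locates one point on the line $p_\theta$, and two points determine that line.

**Corollary 1.** *For every $\gamma$, every continuous piecewise linear surrogate is inconsistent on a dense open subset of $\Theta$.*

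This covers every fixed surrogate expressible without integer variables, and every fixed linear interpolation of the log-likelihood.

## 4. Accuracy of surrogate estimation

### 4.1. Quickly fading habits

Define the best worst-case asymptotic error with $m$ breakpoints as
$$\mathcal E_m=\inf_\phi\ \sup_{\theta\in\Theta}\ \inf\{\delta:\mathbb P_\theta(e_T>\delta)\to0\},$$
where $\phi$ ranges over piecewise linear surrogates with at most $m$ breakpoints.

**Theorem 3.** *Let $\gamma<1/2$ and $s=\log2/\log(1/\gamma)$. There are $c,C>0$, depending on $\gamma$ and $\Theta$, such that for $m\ge2$,*
$$c\,m^{-1/(1-s)}\le\mathcal E_m\le C\Big(\frac{\log m}{m}\Big)^{1/(1-s)} .$$

The proof counts the breakpoints needed to come close to every admissible copy of $K$. The exponent rises from $1$ to infinity as $\gamma$ rises from $0$ to $1/2$.

### 4.2. Slowly fading habits

**Theorem 4.** *Let $\phi$ be piecewise linear and consistent on $\Theta$. The following hold for Lebesgue almost every $\theta\in\Theta$.*

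*(a) For every $\alpha>1/3$,*
$$\limsup_{T\to\infty}\ \mathbb P_\theta\big(\text{no minimizer of }L_T\text{ lies within }T^{-\alpha}\text{ of }\theta\big)\ge\tfrac12 . \tag{3}$$

*(b) Let $\gamma=1/2$ and*
$$d(\theta)=-\frac12\int_0^1\log_2\big[p_\theta(z)(1-p_\theta(z))\big]\,dz>1 .$$
*Then (3) holds for every $\alpha>1/(2+d(\theta))$. If $\phi$ is also monotone, then $T^\alpha e_T\to0$ in probability for every $\alpha<1/(2+d(\theta))$.*

By Theorem 2, only weeks whose stock is near a crossing point $x_{\tau_i}(\theta)$ help to distinguish nearby parameters. The proof compares signal and noise in those weeks. Since $d(\theta)\to1$ as $\theta\to(1/2,1/2)$, the constant $1/3$ in part (a) cannot be lowered in general.

### 4.3. A randomized linear program

These obstructions concern a surrogate that is the same every week. Now draw independent uniform variables $U_t$ on $(0,1)$, independently of the data, and let $\tilde\theta_T$ minimize
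$$\sum_{t<T}\big(|g_t-p_{\theta'}(z_t)|+|U_t-p_{\theta'}(z_t)|\big) \tag{4}$$
over $\Theta$. This adds one absolute value per week, and no integer variables, to the formulation of Li et al. (2023). The device adapts the uniform phantom observations of generalized median estimators (Moulin 1980, Caragiannis et al. 2016).

**Proposition 3.** *Let $v(z)=(1-z,z)^\top$, $A=\int vv^\top d\nu_\theta$ and $\Sigma=\int p_\theta(1-p_\theta)vv^\top d\nu_\theta$. For every $\gamma$ and every interior $\theta$,*
$$\sqrt T(\tilde\theta_T-\theta)\Rightarrow N(0,\,2A^{-1}\Sigma A^{-1}).$$

The reason is the identity $|g-q|+\mathbb E|U_t-q|=(g-q)^2+1/2$. The limiting covariance is twice that of least squares.

### 4.4. Managerial insights

1. *Absolute error should not be used alone for recording data.* It drives estimates to the edge of the feasible set, whatever the participant's true habit.
2. *Closeness to the likelihood does not decide consistency.* Two jumps can be consistent where every interpolation fails. A fine interpolation may still have negligible bias in a 24-week trial.
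3. *Randomizing is simpler than adding integer variables.* Objective (4) works for every decay rate and converges at the square-root rate.

## 5. Conclusion

A fixed MILP surrogate can learn the recording habit exactly when the habit's half-life is at least one week, and it must then be a threshold loss. Three points remain open: which threshold surrogates with some negative weights are consistent, whether the logarithm in Theorem 3 is needed, and the exact rate for $\gamma>1/2$. We have not analyzed the weight block of the model.

## Appendix. Proofs of results in the text

Constants $c,C$ may change from line to line and never depend on $T$.

### A.1. Proof of Proposition 1

A stationary law exists because $P_\theta$ preserves continuous functions on a compact interval.

**(a)** We use the splitting argument of Dubins and Freedman (1966). Since $p_\theta$ is increasing and $S_0\le S_1$, the operator preserves nondecreasing functions.

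Choose $n$ with $\gamma^n<1/2$, and put $c=\min(l,1-u)^n$. After $n$ steps, the chain started at $0$ is above $1/2$ with probability at least $c$. Likewise, the chain started at $1$ is below $1/2$ with probability at least $c$. For nondecreasing $f$ this gives
$$P_\theta^nf(0)\ge cf(\tfrac12)+(1-c)f(0),\qquad P_\theta^nf(1)\le cf(\tfrac12)+(1-c)f(1).$$
Hence $V(P_\theta^nf)\le(1-c)V(f)$. The Jordan decomposition extends this to all real $f$ of bounded variation. Since $\nu_\theta P_\theta^nf=\nu_\theta f$, part (a) and uniqueness follow.

**(b)** The inequality follows from stationarity. Suppose that $y$ is an atom of largest mass, and put $y_g=S_g^{-1}(y)$. Then
$$\nu_\theta\{y\}=(1-p_\theta(y_0))\,\nu_\theta\{y_0\}+p_\theta(y_1)\,\nu_\theta\{y_1\},$$
where terms with $y_g\notin[0,1]$ are omitted. Since $y_1<y_0$, the coefficients sum to less than one, a contradiction.

**(c)** Fix $\theta_0$. By (a), the operator $Zf=\sum_{n\ge0}(P_{\theta_0}^nf-\nu_{\theta_0}f)$ is bounded in the norm $\sup|f|+V(f)$. It satisfies $(I-P_{\theta_0})Zf=f-\nu_{\theta_0}f$. Applying $\nu_\theta$ and using stationarity gives, for $\theta$ near $\theta_0$,
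$$\nu_\theta=\nu_{\theta_0}\big(I-(P_\theta-P_{\theta_0})Z\big)^{-1}.$$
As $P_\theta$ is affine in $\theta$, the Neumann series extends the functions $F(\cdot,x)$ to a uniformly bounded holomorphic family on a complex ball. By (b) they depend continuously on $x$ at real $\theta$. Montel's theorem and the identity theorem give joint continuity on the ball. The local extensions agree on overlaps.

**(d)** Stationarity gives $\nu_\theta[0,\gamma^{n+1}]\ge(1-l-\kappa\gamma^n)\,\nu_\theta[0,\gamma^n]$, so $\nu_\theta[0,\gamma^n]\ge c(1-l)^n$. If $1-l>\gamma$, the ratio of this mass to $\gamma^n$ is unbounded. Part (b) transfers this to every $S_w(0)$. The other case is symmetric. ∎

### A.2. Proof of Proposition 2

Continuity in $\theta'$ follows from dominated convergence and the absence of atoms. The functions $z\mapsto\phi_g(p_{\theta'}(z))$ have uniformly bounded supremum and variation for $\theta'$ in a compact set. The perturbation formula in A.1 therefore makes $R$ locally Lipschitz in $\theta$, uniformly over such $\theta'$.

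Let $f$ have bounded variation, and take $Z$ at $\theta_0=\theta$. Then
$$f(z_t)\mathbf 1\{g_t=g\}-\nu_\theta(\pi_gf)=f(z_t)\big[\mathbf 1\{g_t=g\}-\pi_g(z_t)\big]+\big[(I-P_\theta)Z(\pi_gf)\big](z_t).$$
The sum of the right side is a martingale with bounded increments plus a bounded term. It is thus $o(T)$ almost surely.

Apply this to $f=\mathbf 1_{[0,x]}$ for rational $x$. Because the limit measures have no atoms, convergence holds uniformly over all intervals. Monotone functions have intervals as level sets, so convergence also holds uniformly over any class with bounded supremum and variation. ∎

### A.3. Proof of Theorem 1

For continuously differentiable $f$, integration by parts gives
$$\int_{(x,1]}f\,d\nu_\theta=f(x)F(\theta,x)+\int_x^1f'(z)F(\theta,z)\,dz. \tag{5}$$

With $\kappa$ and $\tau$ fixed, write $\nu_l$ and $F_l(x)$ for the objects at $\theta=(l,l+\kappa)$. Put $x(l)=(\tau-l)/\kappa$ and $H(l)=F_l(x(l))$. By regularity, $F_l(x)$ is locally Lipschitz in $l$, uniformly in $x$. Hence, when $0<x(l)<1$ and $h$ is small,
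$$\nu_l\big([x(l)-h,x(l)+h]\big)\le|H(l+\kappa h)-H(l-\kappa h)|+Ch. \tag{6}$$

**Lemma 1.** *Let $\gamma\ge1/2$. Let $\Lambda$ be an open interval on which $0<l<\tau<l+\kappa<1$. Suppose that $l<1-\gamma$ throughout $\Lambda$, or that $l+\kappa>\gamma$ throughout $\Lambda$. If an analytic function $f$ on $(0,1)$ vanishes at $\tau$ to exact order $r\ge0$, then*
$$I_f(l)=\int_{(x(l),1]}f(l+\kappa z)\,d\nu_l(z)$$
*is not $C^{r+1}$ on $\Lambda$.*

*Proof.* Apply (5) and differentiate $r$ times by Leibniz's rule. Since the lower derivatives of $f$ vanish at $\tau$,
$$I_f^{(r)}(l)=f^{(r)}(\tau)H(l)+\kappa\int_{x(l)}^1\partial_l^r\big[f'(l+\kappa z)F_l(z)\big]\,dz .$$
The integral is $C^1$ by regularity. If $I_f$ were $C^{r+1}$, then $H$ would be $C^1$, and the left side of (6) would be $O(h)$ at every $l\in\Lambda$. But the points $S_w(0)$ are dense in $[0,1]$, as are the points $S_w(1)$. So $x(l)$ passes through points of both kinds, contradicting Proposition 1(d). ∎

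To prove the theorem, it suffices to treat a point of $U$ whose coordinates are not breakpoints, since such points are dense. Shrink $U$ to a small ball around it, so that all its intervals $[l,u]$ contain the same breakpoints $\tau_1,\dots,\tau_m$, all in their interiors. On these intervals, away from the breakpoints,
$$\phi_g(q)=A_{g0}(q)+\sum_{i=1}^mA_{gi}(q)\mathbf 1\{q>\tau_i\},$$
with every $A_{gi}$ analytic on $(0,1)$. Set
$$\beta_i=(1-q)A_{0i}+qA_{1i},\qquad\psi_i=(1-q)A_{0i}'+qA_{1i}' .$$
We must show that $\psi_i\equiv0$ for $i\ge0$ and that $\beta_i(\tau_i)=0$ for $i\ge1$.

**Step 1: a first-order condition.** Put $x_0\equiv0$ and $x_i=x_{\tau_i}$, and define
$$G_i(\theta',\theta,x)=\int_{(x,1]}\big[(1-p_\theta)A_{0i}(p_{\theta'})+p_\theta A_{1i}(p_{\theta'})\big]\,d\nu_\theta .$$
Then $R(\theta';\theta)=\sum_iG_i(\theta',\theta,x_i(\theta'))$ on $U\times U$.

Let $\partial$ denote differentiation in the direction $(1,1)$. Let $\partial_1$ and $\partial_2$ denote this derivative in the first and second arguments of $G_i$. Define
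$$B_i(\theta)=G_i(\theta,\theta,x_i(\theta)),\qquad D_i(\theta)=(\partial_2G_i)(\theta,\theta,x_i(\theta)).$$
By (5), each is a regular function evaluated at $(\theta,x_i(\theta))$. For $i\ge1$ they are defined on all of $\Delta_i=\{\theta\in\Delta:l<\tau_i<u\}$. For $i=0$ they are analytic on $\Delta$.

With $\theta_h=\theta+h(1,1)$, the hypothesis gives
$$R(\theta_h;\theta_h)-R(\theta_h;\theta)\le R(\theta_h;\theta_h)-R(\theta;\theta)\le R(\theta;\theta_h)-R(\theta;\theta).$$
Both bounds equal $h\sum_iD_i(\theta)+o(h)$, because each $\partial_2G_i$ is continuous. Thus the distributions $\Gamma_i=\partial B_i-D_i$ satisfy
$$\sum_{i=0}^m\Gamma_i=0\quad\text{on }U. \tag{7}$$

**Step 2: each $\Gamma_i$ is smooth on $U$.** This is an elementary wave front argument (Hörmander 1983, Chapter 8). Use the coordinates $a=1/\kappa$ and $b=l/\kappa$. Then $\partial=a\partial_b$ and $x_i=\tau_ia-b$.

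For $i\ge1$, the function $x_i$ is constant along $v_i=(1,\tau_i)$. So $B_i$ and $D_i$ have continuous derivatives of every order along $v_i$. For $\chi\in C_c^\infty(U)$ and every $N$, integration by parts yields
$$|\widehat{\chi\Gamma_i}(\xi)|\le C_N(1+|\xi|)(1+|v_i\cdot\xi|)^{-N}.$$
The $v_i$ are pairwise linearly independent. Hence there is $c>0$ such that, for each $\xi$, at most one index has $|v_i\cdot\xi|<c|\xi|$. For that index, use (7) to express its transform through the others, noting that $\Gamma_0$ is smooth. Every transform therefore decays faster than any power of $|\xi|$, which proves smoothness.

**Step 3: smoothness propagates.** Fix $i\ge1$ and drop the index. Use the coordinates $(a,x)$, in which
$$\theta=\big(\tau-x/a,\ \tau+(1-x)/a\big),\qquad\partial=-a\partial_x .$$
Take $(a_0,x^*)\in U$. As $a$ decreases with $x^*$ fixed, $\theta$ stays in $\Delta_i$ until $l$ reaches $0$ or $u$ reaches $1$. Before this happens there is an $a_1<a_0$ at which $l<1-\gamma$ or $u>\gamma$.

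Choose a small open interval $X\ni x^*$, a segment $E=[a_0,a_0+\varepsilon]$, and a thin open complex rectangle $Q\supset[a_1,a_0+\varepsilon]$, so that:

- the strict inequality at $a_1$ persists for all $x\in X$;
- $E\times X\subset U$;
- $B$ and $D$ are bounded and continuous on $Q\times X$, and holomorphic in $a$.

For $\eta\in C_c^\infty(X)$ and real $\xi$, put
$$\Phi_\xi(a)=\int\Big[aB(a,x)\,\partial_x\big(\eta(x)e^{-\mathrm i\xi x}\big)-D(a,x)\,\eta(x)e^{-\mathrm i\xi x}\Big]dx .$$
This function is holomorphic on $Q$ and bounded there by $C(1+|\xi|)$. By Step 2, it is bounded on $E$ by $C_N(1+|\xi|)^{-N}$ for every $N$. The two-constants theorem (Ransford 1995, Section 4.3) gives
$$|\Phi_\xi(a_1)|\le\big(\sup\nolimits_E|\Phi_\xi|\big)^\omega\big(\sup\nolimits_Q|\Phi_\xi|\big)^{1-\omega},$$
where $\omega>0$ is the harmonic measure of $E$ at $a_1$ in $Q\setminus E$. So $\Phi_\xi(a_1)$ decays faster than any power of $|\xi|$. Thus $\partial B-D$ is $C^\infty$ as a distribution on the segment $\{a_1\}\times X$.

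**Step 4: the breakpoint terms vanish.** Parametrize this segment by $l\in\Lambda$, where Lemma 1 applies. We have $B=I_\beta$. Since $D$ is continuous and $B'-D$ is smooth, $B$ is $C^1$. Lemma 1 with $r=0$ gives $\beta(\tau)=0$.

Now change $l$ by $h$. The endpoint $x(l)$ moves across an interval of mass $o(1)$, on which the integrand $\beta$ is $O(|h|)$. The endpoint therefore contributes nothing to the derivative, and
$$B'=\partial_1G+\partial_2G=I_\psi+D .$$
Thus $I_\psi$ is $C^\infty$. By Lemma 1, $\psi$ vanishes to infinite order at $\tau$, so $\psi\equiv0$. The same derivative calculation is valid at every point of $\Delta_i$, and shows that $\Gamma_i=0$ there.

**Step 5: the analytic term vanishes.** By (7), $\Gamma_0=\int\psi_0(p_\theta)\,d\nu_\theta$ vanishes on $U$. It is analytic, so it vanishes on $\Delta$. Letting $(l,u)\to(q,q)$ gives $\psi_0(q)=0$ for every $q$. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

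We use the following observation.

(∗) *If $L_T$ is affine on a closed square of radius $\delta$ about $\theta$ inside $\Theta$, then $e_T\ge\delta$.*

Indeed, a minimizer in the open square would make $L_T$ constant on the whole square.

**Necessity.** Let $\gamma<1/2$. Consider the interior parameters with $x_\tau(\theta)\notin K$ for every breakpoint $\tau$. They form an open set of full measure in $\Theta$. At such a parameter, $p_\theta(K)$ has positive distance from the breakpoints. So (∗) applies with $\delta$ independent of $T$, and condition 1 is necessary.

Let $\gamma\ge1/2$. By Proposition 2 and Theorem 1, a consistent surrogate is balanced on $\mathcal J$. Constant slopes with $(1-q)\phi_0'+q\phi_1'=0$ on an interval must both be zero. Balanced jumps at $\tau$ are proportional to $(\tau,\tau-1)$. This gives (2), and monotonicity makes the weights positive.

Suppose that an interior point $(l,u)$ has at most one threshold between its coordinates. Fix a small $\varepsilon>0$. On a fixed small square about $(l+\varepsilon,u-\varepsilon)$, the objective is constant or depends only on one function $x_\tau(\theta')$, whose level sets are lines. Any minimizer in that square lies on a segment of minimizers reaching its boundary. Consistency therefore fails at the center.

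**Sufficiency.** Write $x_i=x_{\tau_i}(\theta)$ and $x_i'=x_{\tau_i}(\theta')$. Let $J_i$ be the interval between them, open on the left and closed on the right. Since $\tau_i-p_\theta(z)=\kappa(x_i-z)$,
$$R(\theta';\theta)-R(\theta;\theta)=\kappa\sum_iw_i\int_{J_i}|z-x_i|\,d\nu_\theta . \tag{8}$$
By Proposition 1(b), $\nu_\theta$ has support $[0,1]$. So (8) is positive unless $x_i'=x_i$ for every threshold in $(l,u)$. Two such equalities force $\theta'=\theta$, and Proposition 2 gives consistency. A grid of thresholds with spacing below $\frac12\min_\Theta\kappa$ satisfies condition 3. ∎

**Corollary 1.** The case $\gamma<1/2$ was shown above. For $\gamma\ge1/2$, take any open ball in $\Theta$. If some point of the ball fails to minimize its own risk, then so do all nearby points, by continuity. Otherwise, Theorem 1 and continuity of $\phi$ make $L_T$ constant on the ball. Either way, the ball contains an open set on which the surrogate is inconsistent. ∎

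### A.5. Proof of Theorem 3

Call the $2^n$ disjoint intervals $S_w[0,1]$ with $|w|=n$ the *level-$n$ intervals*. Note that $(2\gamma)^n=(\gamma^n)^{1-s}$.

**Lower bound.** Choose a segment $\{(l,l+\kappa):l\in\Lambda\}$ whose closed $\delta_0$-neighborhood lies in $\Theta$. For each breakpoint $\tau$, the set of $l$ with $\operatorname{dist}(\tau,l+\kappa K)\le\gamma^n$ has measure at most $3(2\gamma)^n$.

Take the least $n$ with $\gamma^n\le\delta_0$ and $3m(2\gamma)^n<|\Lambda|$. Some $l\in\Lambda$ avoids all $m$ sets. At that parameter, (∗) gives $e_T\ge\gamma^n\ge c\,m^{-1/(1-s)}$ for every $T$.

**Upper bound.** We use a standard random covering argument. Let $\kappa_0=\min_\Theta\kappa$, and take a $\kappa_0\gamma^n/4$-net of $\Theta$ with at most $C\gamma^{-2n}$ points.

For each net point $\theta$ and each $g$, consider the image under $p_\theta$ of the middle thirds of the level-$n$ intervals in $S_g[0,1]$. This set has measure at least $\kappa_0(2\gamma)^n/6$. A union bound shows that $m$ independent uniform points hit all these sets with positive probability once $m\ge Cn(2\gamma)^{-n}$. Use such points as thresholds, with unit weights.

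For every $\theta\in\Theta$ and each $g$, some $x_i$ now lies in the interior of a level-$n$ interval $I\subset S_g[0,1]$. If $x_i'\notin I$, then $J_i$ contains an interval of a deeper level, so (8) is positive. Hence every risk minimizer $\theta'$ has $|x_i'-x_i|\le\gamma^n$, and so $|p_{\theta'}(x_i)-p_\theta(x_i)|\le\gamma^n$.

The two points $x_i$ obtained from $g=0$ and $g=1$ are at least $1-2\gamma$ apart. Therefore $\|\theta'-\theta\|\le3\gamma^n/(1-2\gamma)$. Take the largest admissible $n$ and apply Proposition 2. Small $m$ is covered by enlarging $C$. ∎

### A.6. Proof of Theorem 4

Write $\nu=\nu_\theta$. For an interval $I$, define
$$N(I)=\sum_{t<T}\mathbf 1_I(z_t),\qquad M(I)=\sum_{t<T}(p_t-g_t)\mathbf 1_I(z_t),$$
$$Y(I)=\sup_{J\subset I}|M(J)|+\max_{x\in I}N(\{x\}),$$
where $J$ ranges over subintervals.

**Lemma 2.** *For $f\ge0$ of bounded variation, the sum $W=\sum_{t<T}f(z_t)$ satisfies*
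$$|\mathbb EW-T\nu f|\le CV(f),\qquad \operatorname{Var}W\le CV(f)\,\mathbb EW .$$
*Moreover, $\mathbb EY(I)^2\le C(1+T\nu(I))\log^2T$ for $T\ge2$.*

*Proof.* Proposition 1(a) gives the first bound. For $s\le t$ it also gives $|\operatorname{Cov}(f(z_s),f(z_t))|\le C\rho^{t-s}V(f)\,\mathbb Ef(z_s)$, and hence the second.

Partition $I$ into $T$ consecutive cells $I_k$ of equal $\nu$-mass. The variables $M(I_k)$ are orthogonal, with $\mathbb EM(I_k)^2\le\mathbb EN(I_k)$. By the Rademacher–Menshov inequality, the largest absolute partial sum has second moment at most $C\log^2T\cdot\mathbb EN(I)$.

Any subinterval is a union of consecutive cells and parts of at most two more. These parts, and single points, each contribute at most $\max_kN(I_k)$. Since $\mathbb EN(I_k)\le C$, the variance bound gives $\sum_k\mathbb EN(I_k)^2\le C\,\mathbb EN(I)$. ∎

By Theorem 2, $\phi$ has the form (2) on $\mathcal J$. Fix an interior $\theta$ whose coordinates are not thresholds. Let $i$ range over the thresholds in $(l,u)$, of which there are at least two. For $\theta'$ near $\theta$,
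$$L_T(\theta')-L_T(\theta)=\sum_iw_i\Big[\operatorname{sgn}(x_i-x_i')M(J_i)+\kappa\sum_{t<T}|z_t-x_i|\mathbf 1_{J_i}(z_t)\Big]+\mathcal R. \tag{9}$$
The term $\mathcal R$ accounts for values at breakpoints, and $|\mathcal R|\le C\sum_i\big(N(\{x_i\})+N(\{x_i'\})\big)$.

**Step 1: a general lower bound.** Define
$$d=\min_i\ \liminf_{h\downarrow0}\frac{\log\nu([x_i-h,x_i+h])}{\log h},$$
which is finite by Proposition 1(b). Suppose $d\ge1$. We prove (3) for every $\alpha>1/(2+d)$.

Choose $\lambda$ with $1/(2+d)<\lambda<\min(\alpha,1/d)$. Along a subsequence of $T$, a one-sided interval of length $T^{-\lambda}$ at one of the $x_i$ has mass $T^{-\lambda d+o(1)}$. Take $\theta'=\theta\pm\kappa T^{-\lambda}(1,1)$, with the sign chosen so that this interval is $J_i$.

All the signs in (9) then agree, and the $J_i$ are disjoint for large $T$. The martingale $\sum_iw_iM(J_i)$ has bounded increments and predictable variation $\sum_tf(z_t)$, where $f=p_\theta(1-p_\theta)\sum_iw_i^2\mathbf 1_{J_i}$. By Lemma 2, this variation has mean
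$$s_T^2=T^{1-\lambda d+o(1)}\to\infty$$
and variance $O(s_T^2)$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) shows that the martingale divided by $s_T$ tends to $N(0,1)$.

The other terms of (9) have expected absolute value $O(1+T^{-\lambda}s_T^2)$. This is $o(s_T)$ because $\lambda(2+d)>1$. Thus $(L_T(\theta')-L_T(\theta))/s_T\Rightarrow N(0,1)$ along the subsequence.

For parameters within $T^{-\alpha}$ of $\theta$, the intervals in (9) lie in $I_i=[x_i-CT^{-\alpha},x_i+CT^{-\alpha}]$. Put
$$n_T=1+T\sum_i\nu(I_i)\le1+T^{1-\alpha d+o(1)}.$$
By Lemma 2,
$$\sup_{\|\theta''-\theta\|\le T^{-\alpha}}|L_T(\theta'')-L_T(\theta)|=O_{\mathbb P}\big(\sqrt{n_T}\log T+T^{-\alpha}n_T\big)=o_{\mathbb P}(s_T).$$
With probability tending to $1/2$, the point $\theta'$ is strictly better than all these parameters. This proves (3).

**Step 2: $d\ge1$ almost everywhere.** Fix $\kappa$ and $\tau$. On compact intervals, $H(l)+Cl$ is nondecreasing for large $C$. This is because $x(l)$ decreases, $F_l$ is nonincreasing, and $F_l(x)$ is Lipschitz in $l$. Hence $H$ is differentiable almost everywhere, and at such points the left side of (6) is $O(h)$. Fubini's theorem completes part (a).

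**Step 3: the exponent at $\gamma=1/2$.** For almost every $\theta$, each $x_i$ is normal in base two. Let $x=\sum_j\omega_j2^{-j}$ be normal, and let $I_n(x)$ be its dyadic interval of length $2^{-n}$.

The restriction of $\nu$ to $S_g[0,1]$ is the image of $\pi_g\nu$ under $S_g$. Iterating, and using that $\log\pi_g$ is Lipschitz, gives
$$\log_2\nu(I_n(x))=\sum_{j\le n}\log_2\pi_{\omega_j}(2^jx\bmod1)+O(1)=-n\,d(\theta)+o(n).$$
The last step uses equidistribution of $2^jx\bmod1$. The same product formula shows that changing only the last digit changes the mass by a bounded factor.

In a normal number, runs of equal digits near position $n$ have length $o(n)$. So for $h\asymp2^{-n}$, each of $[x-h,x]$ and $[x,x+h]$ lies in $I_{n-o(n)}(x)$. Each also contains an interval obtained from some $I_{n+o(n)}(x)$ by changing the last digit. Therefore
$$\nu([x-h,x])=h^{d(\theta)+o(1)},\qquad\nu([x,x+h])=h^{d(\theta)+o(1)}. \tag{10}$$
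Thus $d=d(\theta)$, and Step 1 gives the lower bound in part (b).

**Step 4: the matching upper bound.** Let the weights be positive. Choose $\alpha'>\alpha$ and $\varepsilon>0$ with $0<\alpha'(2+d+5\varepsilon)<1$. Fix a small $h_0$. For dyadic $h\in[T^{-\alpha'},h_0]$, consider the shell
$$h\le\max_i|x_i'-x_i|\le2h .$$
For each parameter in the shell, some $J_i$ contains one of the finitely many intervals $A_h=x_i\pm(h^{1+\varepsilon},h)$. By (10), $\nu(A_h)\ge h^{d+\varepsilon}$.

Lemma 2 and Chebyshev's inequality give $N(A_h)\ge Th^{d+\varepsilon}/2$ for all these intervals, except with probability $C/(Th^{d+\varepsilon})$. On that event, the nonnegative drift terms in (9) sum to at least $cTh^{1+d+2\varepsilon}$ throughout the shell.

The remaining terms are at most $C\sum_iY([x_i-2h,x_i+2h])$ in absolute value. This bound has second moment at most $CTh^{d-\varepsilon}\log^2T$. So the shell contains a minimizer with probability at most
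$$C\log^2T\big/\big(Th^{2+d+5\varepsilon}\big).$$
The sum over shells tends to zero, and consistency excludes minimizers beyond them. Since there are at least two thresholds, $\|\theta'-\theta\|\le C\max_i|x_i'-x_i|$. Hence $T^\alpha e_T\to0$ in probability. ∎

### A.7. Proof of Proposition 3

Fix $\zeta\in\mathbb R^2$ and put $\delta_t=v(z_t)^\top\zeta/\sqrt T$. Moving from $\theta$ to $\theta+\zeta/\sqrt T$ changes (4) by
$$\sum_{t<T}2\big(\mathbf 1\{U_t<p_t\}-g_t\big)\delta_t+\sum_{t<T}r_t,\qquad0\le r_t\le2|\delta_t|\,\mathbf 1\{|U_t-p_t|\le|\delta_t|\}.$$

Since $\mathbb E|U_t-q|=q^2-q+1/2$, the remainder $r_t$ has conditional mean $\delta_t^2$. Its second moment is $O(T^{-3/2})$. By the law of large numbers in A.2, $\sum_tr_t\to\zeta^\top A\zeta$ in probability.

The coefficient of $\delta_t$ has conditional mean zero and conditional variance $8p_t(1-p_t)$. So the first sum equals $\zeta^\top W_T$, where $W_T\Rightarrow N(0,8\Sigma)$.

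The objective is convex, and $A$ is positive definite because $\nu_\theta$ has no atoms. By the convexity argument of Pollard (1991), this pointwise quadratic expansion gives
$$\sqrt T(\tilde\theta_T-\theta)=-\tfrac12A^{-1}W_T+o_{\mathbb P}(1),$$
which has the stated limit. ∎
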